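# Three Measurements per Curve: Testing for a Constant Slope in Sparse Functional Linear Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the slope function of a functional linear quantile regression can be tested for constancy over a set of quantile levels, if each covariate curve is measured only $m$ times and the laws of the curve and of the measurement error are unknown. A consistent test exists if and only if $m\ge3$ and the set of levels is dense in $(0,1)$. Thus no fixed $m$ makes equality at finitely many levels testable, whereas three measurements suffice for equality at all levels, with no condition on the eigenvalues of the covariate. When the eigenvalues are of order $k^{-\alpha}$ and the slope has smoothness $s\ge1$, we show that the minimax separation rate is $n^{-(\alpha+2s)/(8\alpha+8s+2)}$. For covariates of finite rank we give a Wald test with a chi-square null limit and separation rate $n^{-1/4}$. This rate cannot be improved by raising $m$ from three to $\sqrt n/\log n$.

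## 1. Introduction

Functional covariates are often recorded at a few irregular times and with noise. A basic question about such a covariate is whether it shifts the whole distribution of a response or acts differently on different quantiles. The answer also decides whether information can be pooled across quantile levels, as in composite quantile regression [25]. For vector covariates, Koenker and Bassett [10] test equality of slopes at finitely many levels, and Koenker and Xiao [11] treat a continuum of levels.

Functional linear quantile regression originates with Cardot et al. [2]. Kato [8] obtained minimax estimation rates when the number of measurements per curve diverges, and Sang et al. [15] developed inference for completely observed curves. Li, Wang, Maity and Staicu [13] posed the problem of testing that the slope function is the same at several levels. They derived the null limit of an adjusted Wald statistic for covariates of finite rank, measured more than $n^{5/4}$ times each. They also applied the test to sparse designs, using the predicted principal component scores of Yao et al. [21], and reported very good simulation results without a theory. Predicted scores are used for sparse functional quantile regression in [23] as well.

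For mean regression the sparse case is now well understood: Yan and Yao [20] give minimax rates from sparse to dense designs. But mean regression depends on only two moments of the curve. Zhu and Wang [24] point out that equality of the full laws of two samples of curves cannot be tested from sparse data. Quantile regression lies between these problems, since its parameter is linear but its loss is not a polynomial. Measurement error corrections [16, 17, 18, 22] do not settle the matter. They work with a surrogate for the entire covariate, whereas a sparse design leaves most directions of each curve unobserved.

We obtain three results. First, we characterize the testable hypotheses. Constancy over a set of levels can be tested consistently exactly when the set is dense and there are at least three measurements per curve. Hence the hypothesis of [13] is untestable for every fixed number of measurements, even for noiseless curves of finite rank, while its version at all levels is testable without any rank condition. Second, we find the minimax separation rate for covariates of infinite rank, with no logarithmic gap. Third, under the finite rank assumption of [13], we give a chi-square test that uses three measurements per curve and is rate optimal even among tests that use $\sqrt n/\log n$.

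Section 2 describes the model and the tests. Section 3 states and discusses the results, and Section 4 proves them.

## 2. Methodology

### 2.1. Statistical framework

Subject $i\le n$ contributes a response $Y_i$ and pairs $(t_{ij},W_{ij})$, $j\le m$, where $W_{ij}=X_i(t_{ij})+e_{ij}$. The pairs $(X_i,Y_i)$ are i.i.d., the times are i.i.d. uniform on $[0,1]$, and the errors are i.i.d. with mean zero and variance $\sigma^2$. These three families are independent. We drop the index $i$ and, as in [13], take $EX(t)=0$. The left-continuous conditional quantile function satisfies, almost surely,

$$Q_{Y|X}(\tau)=\beta_0(\tau)+\langle\beta(\cdot,\tau),X\rangle,\qquad 0<\tau<1,\tag{1}$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$. For a set $\mathcal U\subset(0,1)$ with at least two points, consider

$$H_0(\mathcal U):\quad\langle\beta(\cdot,\tau)-\beta(\cdot,\tau'),X\rangle=0\ \text{ a.s., for all }\tau,\tau'\in\mathcal U.$$

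This is equality of the slopes in all directions in which $X$ varies. A finite $\mathcal U$ gives the hypothesis of [13]. We write $H_0$ when $\mathcal U=(0,1)$.

Let $\bar\beta_0$ and $\bar\beta$ be the averages of $\beta_0(\tau)$ and $\beta(\cdot,\tau)$ over $\tau$. Put $a(\tau)=\beta_0(\tau)-\bar\beta_0$ and $b(\tau)=\beta(\cdot,\tau)-\bar\beta$. We measure departure from $H_0$ by

$$\rho^2=\sup\Big\{\int_0^1\operatorname{Cov}^2\big(\langle h,X\rangle,\langle b(\tau),X\rangle\big)\,d\tau:\ \operatorname{Var}\langle h,X\rangle\le1\Big\}.$$

This is the largest variance across levels of a standardized regression coefficient. If the functions $b(\tau)$ span a space of dimension $d$, then $\rho^2\le\int E\langle b(\tau),X\rangle^2d\tau\le d\rho^2$.

Integrating (1) gives $E(Y|X)=\bar\beta_0+\langle\bar\beta,X\rangle$. With $\varepsilon=Y-E(Y|X)$, the conditional variance is

$$D(X)=\int_0^1\{a(\tau)+\langle b(\tau),X\rangle\}^2d\tau=E(Y\varepsilon\mid X).\tag{2}$$

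The first expression is quadratic in $X$. Its constancy can therefore be checked against linear and quadratic functions of $X$, as in the tests of Breusch and Pagan [1] and White [19]. Correlating such functions with $\varepsilon^2$ would take four measurements. The second expression saves one, because $Y\varepsilon$ is affine in $X$ for given $Y$.

### 2.2. Testing procedures

Choose $h_1,\dots,h_K\in L^2[0,1]$ and $J\le K$. Put $\xi_k=\langle h_k,X\rangle$ and $\xi=(1,\xi_1,\dots,\xi_K)^T$. Let $q$ be the vector with entries $\xi_k$, $k\le K$, and $\xi_k\xi_l$, $k\le l\le J$. Our target is $\mu=\operatorname{Cov}\{q,D(X)\}$.

Each measurement yields surrogates $\xi_k^{(j)}=W_jh_k(t_j)$ and a vector $\xi^{(j)}=(1,\xi_1^{(j)},\dots,\xi_K^{(j)})^T$. Given $(X,Y)$, these vectors are independent with mean $\xi$. Let $\tilde q$ have entries $\xi_k^{(2)}$ and $\xi_k^{(2)}\xi_l^{(3)}$. Then

$$\begin{aligned}A_1&=E\xi\xi^T=E\xi^{(2)}\xi^{(1)T},&g_1&=EY\xi=EY\xi^{(2)},\\A_2&=\operatorname{Cov}(q,Y\xi)=\operatorname{Cov}(\tilde q,Y\xi^{(1)}),&g_2&=\operatorname{Cov}(q,Y^2)=\operatorname{Cov}(\tilde q,Y^2).\end{aligned}$$

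Hats denote the corresponding sample means and unbiased sample covariances. For $\theta\in\mathbb R^{K+1}$ and $\Delta_\theta=E(Y|X)-\xi^T\theta$, equation (2) gives

$$g_1-A_1\theta=E\xi\Delta_\theta,\qquad g_2-A_2\theta=\mu+\operatorname{Cov}(q,Y\Delta_\theta).\tag{3}$$

Let $\phi_1\equiv1,\phi_2,\dots$ be a periodized Daubechies wavelet basis, ordered by resolution [6]. We use three tests.

**Test 1 (general covariates).** Take $h_k=\phi_k$ and $J=K=\lceil n^{1/8}\rceil$. Let $\hat\theta$ minimize $\theta^T\hat A_1\theta-2\theta^T\hat g_1$ over $|\theta|\le\log n$. Reject if $|\hat g_2-\hat A_2\hat\theta|>1/\log n$.

**Test 2 (given $\alpha$ and $s$).** Take $h_k=k^{\alpha/2}\phi_k$, $J=\lceil n^{1/(4\alpha+4s+1)}\rceil$ and $K=J^2$. Split the subjects into three nearly equal parts. From the first compute $\hat\theta=\hat A_1^{-1}\hat g_1$ and $\hat L=\hat A_2\hat A_1^{-1}$, setting both to zero if $\hat A_1$ is singular. Holding these fixed, compute

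$$\hat g_2-\hat A_2\hat\theta-\hat L(\hat g_1-\hat A_1\hat\theta)$$

on the second and third parts, obtaining $\hat\mu'$ and $\hat\mu''$. Reject for large $S_n=\hat\mu'^T\hat\mu''$. The term with $\hat L$ is an orthogonalization of the kind used in [4].

**Test 3 (finite rank $p_0$).** Take $J=K=p_0$ and any $h_1,\dots,h_K$ for which $A_1$ is nonsingular. Compute $\hat\theta=\hat A_1^{-1}\hat g_1$ and $\hat\mu=\hat g_2-\hat A_2\hat\theta$ from the whole sample. With $\tilde\varepsilon=Y-\xi^{(1)T}A_1^{-1}g_1$, put

$$\psi=(\tilde q-E\tilde q)(Y\tilde\varepsilon-EY\tilde\varepsilon)-A_2A_1^{-1}\xi^{(2)}\tilde\varepsilon.\tag{4}$$

Let $\hat\Omega$ be the sample covariance of the plug-in versions of $\psi$. The statistic is $T_n=n\hat\mu^T\hat\Omega^{-1}\hat\mu$, taken to be infinite if a required inverse does not exist.

## 3. Theoretical properties

### 3.1. Assumptions

- **A1.** $X$ is jointly measurable, and $\sup_tEX(t)^8$, $EY^8$ and $Ee^8$ are finite.
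- **A2.** Model (1) holds, $\int\{\beta_0(\tau)^2+\|\beta(\cdot,\tau)\|^2\}d\tau<\infty$, and $\sum_kk^{2s}\langle\bar\beta,\phi_k\rangle^2<\infty$ for some unknown $s>0$.
- **A3.** If $\langle\ell,X\rangle+\langle X,\mathcal CX\rangle$ is a.s. constant for some $\ell\in L^2$ and some nonnegative trace class operator $\mathcal C$, then $\langle X,\mathcal CX\rangle=0$ a.s.

The last part of A2 holds for any Hölder continuous $\bar\beta$. Assumption A3 excludes covariates that lie on a convex quadric. It holds if $X$ has finite rank and its scores have a joint density. It also holds if the principal component scores are independent and each takes at least three values.

For rates, fix $\alpha>1$, $s\ge1$ and $R\ge1$, and put $\xi_k=k^{\alpha/2}\langle\phi_k,X\rangle$. Let $\mathcal P(\alpha,s,R)$ be the class of laws that satisfy A1, A2 and the following.

- **B1.** The moments in A1 are at most $R$, and $\sum_kk^{2s}\int\langle\beta(\cdot,\tau),\phi_k\rangle^2d\tau\le R$.
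- **B2.** For every finitely supported vector $u$ and finitely supported symmetric matrix $B$,
$$R^{-1}(|u|^2+\|B\|_F^2)\le\operatorname{Var}\Big(\sum_ku_k\xi_k+\sum_{k,l}B_{kl}\xi_k\xi_l\Big)\le R(|u|^2+\|B\|_F^2).$$

Assumption B2 is a quantitative form of A3. With $B=0$ it is a link condition of the type used in [3], and it makes the eigenvalues of order $k^{-\alpha}$. The eigenfunctions are unknown, the scores may be dependent, and no spacing of eigenvalues is required.

### 3.2. Which hypotheses are testable

**Theorem 1.** *Fix $m\ge1$ and a set $\mathcal U\subset(0,1)$ with at least two points.*

*(i) Suppose $m\ge3$ and $\mathcal U$ is dense in $(0,1)$. Under A1–A3, the rejection probability of Test 1 tends to zero if $H_0(\mathcal U)$ holds, and to one otherwise.*

*(ii) Suppose $m\le2$ or $\mathcal U$ is not dense. There are laws $P_0,P_1$ of $(X,Y)$ satisfying A1–A3 such that $H_0(\mathcal U)$ holds under $P_0$ and fails under $P_1$, while*
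$$(Y,X(t_1),\dots,X(t_m))\ \text{ has the same law under both, for all }t_1,\dots,t_m.$$
*Under both laws $X$ has finite rank and $C^\infty$ paths, and its score vector has a density and an exponential moment. The conditional density of $Y$ is $C^\infty$, and at each fixed quantile it is bounded away from zero and infinity.*

In case (ii), every test has the same rejection probability under $P_0$ and $P_1$, whatever the sample size, the design and the noise. The proof for $\mathcal U=\{\tau/2,\tau\}$ also shows that the slope at a given level $\tau$ is not identified for any fixed $m$. These are statements about an unknown covariate law, and stronger assumptions on that law can change them. Gaussianity, however, makes the question empty: if $X$ is Gaussian, unequal slopes in (1) force the quantiles to cross.

Under $H_0$ the estimation problem becomes solvable. Two measurements identify $Z=\langle\bar\beta,X\rangle$ as a functional of $X$, and $Z$ is independent of $\varepsilon$. If the characteristic function of $Y$ has no zeros, Kotlarski's argument [12] gives

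$$\frac{d}{du}\log Ee^{\mathrm iuZ}=\frac{\mathrm iE\{W_1\bar\beta(t_1)e^{\mathrm iuY}\}}{Ee^{\mathrm iuY}}.$$

This identifies the law of $\varepsilon$, and hence every conditional quantile. Theorem 1 says that a third measurement is exactly what is needed to check the assumption behind this recovery.

Regression on predicted scores can fail even under $H_0$. Let $X(t)\equiv Z$, where $Z$ is bounded with variance one and $EZ^3\ne0$. Let $Y=\lambda Z+\varepsilon$ with independent standard normal $\varepsilon$, and let the errors be normal with $\sigma>0$. The predicted score is $x=k\bar W$, where $k=(1+\sigma^2/m)^{-1}$. Expanding the equations $E[(1,x)\{\Phi(\theta_0+\theta_1x-\lambda Z)-\tau\}]=0$ at $\lambda=0$ gives the population slope

$$\theta_1(\tau)=\lambda+\lambda^2\Phi^{-1}(\tau)\frac{k(1-k)^2EZ^3}{2Ex^2}+O(\lambda^3).$$

It varies with $\tau$ for small $\lambda\ne0$; see [5] for related expansions. This term vanishes for Gaussian scores, which are the ones simulated in [13].

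### 3.3. Minimax separation rate

Put $\rho_n=n^{-(\alpha+2s)/(8\alpha+8s+2)}$.

**Theorem 2.** *Fix $m\ge3$ and $\gamma\in(0,1/2)$.*

*(i) There are constants $C_1,C_2$, depending on $(\alpha,s,R,\gamma)$, such that the following holds for large $n$, uniformly over $\mathcal P(\alpha,s,R)$. The test that rejects when $S_n>C_1\rho_n^4$ has level at most $\gamma$ under $H_0$. Its power is at least $1-\gamma$ if $\rho\ge C_2\rho_n$, and also if $\operatorname{sd}\{D(X)\}\ge C_2\rho_n^2$.*

*(ii) Let the errors be normal with known $\sigma^2>0$, and let $R$ be sufficiently large. There is $c>0$ such that, for large $n$, every test of $H_0$ against $\rho\ge c\rho_n$ has maximal type I and type II error probabilities over $\mathcal P(\alpha,s,R)$ that sum to at least $1-\gamma$.*

The test detects changes of size $\rho_n^2$ in the conditional variance. This is smaller than $n^{-(\alpha+2s)/(4\alpha+4s+2)}$, the optimal error for estimating the conditional mean from sparse data [20], which is why Test 2 uses the correction $\hat L$. By B2, a location–scale alternative with scale $1+\langle h,X\rangle$ is detected once $\operatorname{sd}\langle h,X\rangle$ exceeds a multiple of $\rho_n^2$. The hardest alternatives oscillate in $\tau$. The rate in (i) requires $\alpha$ and $s$ to be known; we do not study adaptation.

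### 3.4. Wald test under finite rank

**Theorem 3.** *Assume A1–A3 and $m\ge3$, and let $X$ have rank $p_0<\infty$.*

*(i) If $H_0$ holds, $\sigma^2>0$, and $Y$ has a continuous conditional distribution, then $T_n$ converges in law to $\chi^2_{p_0(p_0+3)/2}$.*

*(ii) Consider alternatives with fixed laws of $X$ and $e$, and with bounded $EY^8$. If $n^{1/4}\rho\to\infty$, then $T_n\to\infty$ in probability.*

*(iii) There is a covariate law of rank two with the following property. For normal errors with $\sigma^2>0$ and any $\gamma>0$, there is $c>0$ such that, for large $n$ and all $m\le\sqrt n/\log n$, some null law and some alternative with $\rho\ge cn^{-1/4}$ give samples within total variation distance $\gamma$. The moments $EY^8$ of these laws are uniformly bounded.*

The functions $h_k$ need not be close to the eigenfunctions. They may be taken from an independent pilot sample and held fixed.

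## 4. Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2[0,1]$ or operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ may change between occurrences. The four lemmas are proved in Section 4.2.

### 4.1. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Steps 1 and 2 prove (i), and Steps 3–5 prove (ii).

*Step 1 (Reduction to the conditional variance).* Suppose $H_0(\mathcal U)$ holds for a dense $\mathcal U$, and fix $\tau_*\in\mathcal U$. For any $\tau$, take $\tau_j\uparrow\tau$ in $\mathcal U$. Left continuity shows that $Q_{Y|X}(\tau)-\langle\beta(\cdot,\tau_*),X\rangle=\lim\beta_0(\tau_j)$ is nonrandom. Since $X$ is centered, $H_0$ follows.

Under $H_0$, $D(X)$ is constant by (2). Conversely, if $D(X)$ is constant, apply A3 with $\ell=2\int ab$ and $\mathcal C=\int b\otimes b$. Then $\langle b(\tau),X\rangle=0$ a.s. for almost every $\tau$, and so $H_0$ holds by the preceding paragraph.

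Take $h_k=\phi_k$. Up to a constant, $D(X)$ is an $L^2$ limit of linear combinations of the variables $\xi_k$ and $\xi_k\xi_l$. Hence, if $H_0$ fails, one of these variables is correlated with $D(X)$, and $|\mu|$ stays bounded away from zero as $J=K\to\infty$.

*Step 2 (Consistency).* We use the following variance bound here and in Theorem 2.

**Lemma 1.** *Let the $h_k$ be orthogonal, and let $\Lambda\ge1$ bound $\|h_k\|^2$ for $k\le K$ and $\|h_k\|^2\|h_l\|^2$ for $k,l\le J$. For $j=1,2$ and estimates based on $N\ge2$ subjects, each entry of $\hat A_j$ and $\hat g_j$ has variance at most $C\Lambda^2/N$. For every unit vector $u$,*
$$\operatorname{Var}\{u^T(\hat g_j-\hat A_j\theta)\}\le\frac{C\Lambda}{N}\Big(1+\theta_0^2+\Big\|\sum_{k=1}^K\theta_kh_k\Big\|^2\Big).$$
*The constant depends only on the moments in A1.*

For Test 1, $\Lambda=1$ and there are $O(K^3)$ entries. Thus all four estimation errors are $O_p(n^{-1/4})$ in Frobenius norm. The population criterion $\theta^TA_1\theta-2\theta^Tg_1$ equals $\|\Delta_\theta\|_2^2$ up to a constant. The truncated coefficient vector of $(\bar\beta_0,\bar\beta)$ is feasible for large $n$ and has $\|\Delta_\theta\|_2^2=O(K^{-2s})$. Hence, at $\theta=\hat\theta$,

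$$\|\Delta_\theta\|_2^2=O_p(K^{-2s}+n^{-1/4}\log^2n).$$

Since $|q|\le\|X\|+\|X\|^2$, A1 gives $|\operatorname{Cov}(q,Y\Delta_\theta)|\le C\|\Delta_\theta\|_2$. By (3), $|\hat g_2-\hat A_2\hat\theta-\mu|=O_p(n^{-c})$ for some $c>0$. With Step 1, this proves (i).

*Step 3 (From moment equations to indistinguishable laws).* Our examples have the form $Y=Z+\zeta+c(\zeta)V$, where $Z$ and $V$ are affine in $X$ and $\zeta$ is independent of $X$. The next lemma spreads a number over many coordinates so that $m$ of them reveal only its first $m$ powers. It borrows the idea of additive secret sharing from cryptography.

**Lemma 2.** *For each $B>0$ there are $d$ and a probability kernel $\mathcal K$ from $[-B,B]$ to a bounded subset of $\mathbb R^d$ with the following properties. Under $\mathcal K(y,\cdot)$ the coordinates sum to $y$, and their law has a density on that hyperplane. The expectation of any bounded measurable function of $k\le m$ coordinates is a polynomial in $y$ of degree at most $k$.*

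For $i\in\{0,1\}$, let $\zeta_i$ have quantile function $Q_i$ and a $C^\infty$ density that is positive exactly on a bounded open interval. Let $c_i\in C^\infty(\mathbb R)$ satisfy $|c_i'|\le1/2$ on that interval. For $v\in[-1,1]$ and $j+l\le m$, define

$$M_i(z,v)=Ee^{z\{\zeta_i+c_i(\zeta_i)v\}},\qquad F_{jl}(z,i,v)=(-1)^iv^l\partial_z^jM_i(z,v).$$

Write $\mathcal IG(z)=\sum_i\int_{-1}^1G(z,i,v)\,dv$. Call $G$ *admissible* if $G(z,i,v)=\int e^{zy}\nu_{i,v}(dy)$ for a measurable family of signed measures with uniformly bounded supports and total variations.

The $F_{jl}$ are admissible. Admissibility is preserved by sums, products, $\partial_z$, $\mathcal I$, and multiplication by bounded measurable functions of $(i,v)$. If $G(0,\cdot)=0$, then $G/z=\int e^{zy}\nu_{i,v}((y,\infty))\,dy$ is also admissible.

**Lemma 3.** *Suppose an admissible $G$ satisfies $G(0,\cdot)=1$ and $\mathcal I(F_{jl}G)\equiv0$ for all $j+l\le m$. Then there are laws $P_0,P_1$ satisfying A1–A3, with the regularity and the equality of laws in Theorem 1(ii), whose slopes are*
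$$\beta(\cdot,\tau)=\chi+c_i\{Q_i(\tau)\}\tilde\chi.$$
*Here $\chi,\tilde\chi$ do not depend on $i$ or $\tau$, and $\operatorname{Var}\langle\tilde\chi,X\rangle=1/3$.*

We solve the equations by Cramer's rule. For admissible column vectors $\mathbf R,\mathbf H$ of the same length, put

$$\Gamma=\mathcal I(\mathbf R\mathbf H^T),\qquad G=\det\Gamma-\mathbf H^T\operatorname{adj}(\Gamma)\,\mathcal I\mathbf R.\tag{5}$$

Then $G$ is admissible and $\mathcal I(\mathbf RG)\equiv0$.

*Step 4 (Two measurements, dense $\mathcal U$).* It suffices to treat $m=2$. Let $\zeta_1$ be symmetric with support $[-1,1]$, and let $c_1(y)=\delta(y^2-E\zeta_1^2)$ for a small $\delta>0$. Let $c_0=0$, and let $\zeta_0$ be the multiple of $\zeta_1$ with variance $E\zeta_1^2+Ec_1(\zeta_1)^2/3$. Then $M_0$ is even in $z$ and free of $v$, and

$$M_1-M_0=p_2(v)z^2/2+p_3(v)z^3/6+O(z^4),$$

where

$$p_2(v)=Ec_1(\zeta_1)^2\,(v^2-\tfrac13),\qquad p_3(v)=3\delta\operatorname{Var}(\zeta_1^2)\,v+\delta^3E(\zeta_1^2-E\zeta_1^2)^3\,v^3.$$

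The functions $p_2$, $vp_2$ and $p_3$ integrate to zero on $[-1,1]$. For small $\delta$ they are linearly independent, since the first is even and the other two are odd and not proportional.

Let $\mathbf R$ consist of $F_{00},F_{01},F_{02}$ and

$$R_{1l}=\frac{M_0F_{1l}-M_0'F_{0l}}{z}\quad(l=0,1),\qquad R_{20}=\frac{M_0F_{20}-M_0''F_{00}-R_{10}}{z}.$$

The last three functions vanish when $i=0$. For $i=1$, use

$$M_0M_1'-M_0'M_1=p_2z+p_3z^2/2+O(z^3),\qquad M_0M_1''-M_0''M_1=p_2+p_3z+O(z^2).$$

These expansions show that the numerators vanish at $z=0$, and that the quotients there equal $-p_2$, $-vp_2$ and $-p_3/2$.

Thus $\mathbf R$ is admissible, $\mathcal I\mathbf R(0)=0$, and the six entries of $\mathbf R(0,\cdot)$ are linearly independent. Take $\mathbf H=\mathbf R(0,\cdot)$ in (5). Then $G(0,\cdot)=\det\Gamma(0)>0$, and we normalize this value to one. Since $M_0>0$ on the real line, $\mathcal I(\mathbf RG)\equiv0$ implies $\mathcal I(F_{jl}G)\equiv0$ for $j+l\le2$.

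Lemma 3 now applies. The slope is constant under $P_0$. Under $P_1$ it is continuous and nonconstant in $\tau$, and hence nonconstant on $\mathcal U$.

*Step 5 (Any $m$, nondense $\mathcal U$).* Let $(\tau',\tau'')$ be a component of $(0,1)\setminus\overline{\mathcal U}$. One of its endpoints lies in $(0,1)\cap\overline{\mathcal U}$. Replacing $Y$ by $-Y$ reflects the levels, so we may assume that this endpoint is $\tau'$. Fix $\tau_*\in\mathcal U\setminus\{\tau'\}$.

Let $\zeta_0$ have density $f_0$ with support $[-1,1]$, and put $y'=Q_0(\tau')$ and $y''=Q_0(\tau'')$, with $Q_0(1)=1$. Choose a smooth $c=c_0=c_1$, with $|c'|\le1/2$, that

- vanishes outside $(y',y'')$ and on a compact subinterval $I_2$ of $(y',y'')$;
- is positive on some interval $(y',y'+\epsilon)$;
- takes $m+1$ distinct constant values on $m+1$ intervals.

Then $c\{Q_0(\tau)\}=0$ for all $\tau\in\mathcal U$.

We claim that the functions $v\mapsto F_{jl}(1,0,v)$ are linearly independent. Otherwise there is a nonzero polynomial $p$, of degree $d\le m$, with

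$$\int p\{y+c(y)v,v\}\,e^{y+c(y)v}f_0(y)\,dy=0$$

for $v\in[-1,1]$, and hence for all complex $v$. Let $p^*$ be its homogeneous part of degree $d$. Set $v=\mathrm i\omega$, divide by $v^d$, and let $|\omega|\to\infty$. This gives

$$\int e^{\mathrm i\omega c(y)}p^*\{c(y),1\}\,e^yf_0(y)\,dy\to0.$$

By Wiener's lemma [9], a finite signed measure whose Fourier transform tends to zero has no atoms. Hence $p^*(\cdot,1)$ vanishes at the $m+1$ constant values of $c$. This forces $p^*=0$, a contradiction.

In (5), let $\mathbf R$ list the $F_{jl}$, and let $\mathbf H=\mathbf R\,1\{i=0\}$. Then $\Gamma$ depends only on $(f_0,c)$, and $\det\Gamma(1)>0$ by the claim. The entire function $\det\Gamma$ therefore vanishes at zero to some finite order $k$.

We now choose $\zeta_1$. Let $I_1\subset(-1,y')$ be a compact interval, lying to the right of $Q_0(\tau_*)$ if $\tau_*<\tau'$. The indicator of $I_1$ is not a polynomial on $I_1\cup I_2$. Hence there is a smooth $h$, supported in $I_1\cup I_2$, with

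$$\int_{I_1}h=-1,\qquad\int y^jh(y)\,dy=0\quad(0\le j\le k+m).$$

Let $\zeta_1$ have density $f_0+\delta h$, for a small $\delta>0$. Since $c=0$ on the support of $h$,

$$M_1-M_0=\delta\int e^{zy}h(y)\,dy=O(z^{k+m+1}).$$

Hence $\mathcal I\mathbf R=O(z^{k+1})$ and $G=\det\Gamma+O(z^{k+1})$. So $G/z^k$ is admissible and is a nonzero constant at $z=0$. After normalization, Lemma 3 applies.

The distribution functions of $\zeta_0$ and $\zeta_1$ agree to the left of $I_1$ and to the right of $I_2$, and they differ by $\delta$ between these intervals. Thus $Q_1(\tau_*)=Q_0(\tau_*)$, where $c$ vanishes. Also $Q_1(\tau')=Q_0(\tau'+\delta)$, where $c$ is positive if $\delta$ is small. By continuity, $c\{Q_1(\tau)\}>0$ for some $\tau\in\mathcal U$. So $H_0(\mathcal U)$ holds under $P_0$ and fails under $P_1$. ∎

**Proof of Theorem 2.** Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii).

*Step 1 (Size of the signal).* Put $r=J^{-\alpha-2s}=K^{-(\alpha+2s)/2}$, so that $r\asymp\rho_n^2$. Let $b_k(\tau)=k^{-\alpha/2}\langle b(\tau),\phi_k\rangle$. By (2),

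$$D(X)=\int a^2+\sum_ku_k\xi_k+\sum_{k,l}B_{kl}\xi_k\xi_l,\qquad u_k=2\int ab_k,\quad B_{kl}=\int b_kb_l.$$

Assumption B2 extends to this series by $L^2$ convergence. We have $\int a^2\le ED(X)\le C$, and B1 gives $\sum_{k>N}\int b_k^2\le RN^{-\alpha-2s}$.

Let $D_1$ consist of the linear terms with $k\le K$ and the quadratic terms with $k,l\le J$. Let $N_1$ be its coefficient norm, as in B2, and let $N_2$ be that of the remaining terms. Partition $B$ at index $J$. Since $B$ is nonnegative definite,

$$|u_{>K}|\le Cr,\qquad\|B_{22}\|_F\le\operatorname{tr}B_{22}\le Rr,\qquad\|B_{12}\|_F^2\le\|B_{11}\|\operatorname{tr}B_{22}\le RrN_1.$$

Hence $N_2\le C(r+\sqrt{rN_1})\le N_1/(2R^2)+Cr$.

We can write $D_1=w^Tq$ with $|w|\le\sqrt2N_1$. Then B2 gives

$$\sqrt2N_1|\mu|\ge\operatorname{Cov}\{D_1,D(X)\}\ge N_1^2/R-RN_1N_2.$$

It follows that $N_1+N_2\le C(|\mu|+r)$.

Finally, if $\operatorname{Var}\langle h,X\rangle\le1$, the sequence $\operatorname{Cov}(\langle h,X\rangle,\xi_k)$ has squared norm at most $R$. Thus $\rho^2\le R\|B\|$, and

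$$\rho^2\le C\operatorname{sd}\{D(X)\}\le C'(|\mu|+r).\tag{6}$$

*Step 2 (Bias and variance).* By B2, the eigenvalues of $A_1$ lie in $[1/R,R]$, $\|\operatorname{Cov}(q)\|\le R$, and $\|\sum u_k\xi_k\|_4\le C|u|$ for every $u$. Hölder's inequality gives $|\operatorname{Cov}(q,Y\Delta)|\le C\|\Delta\|_4$ for any $\Delta$. In particular, $\|A_2\|\le C$.

Let $\theta^\circ$ have entries $\bar\beta_0$ and $k^{-\alpha/2}\langle\bar\beta,\phi_k\rangle$, $k\le K$. By B1, $\|\Delta_{\theta^\circ}\|_4\le Cr$. So (3) gives

$$|g_1-A_1\theta^\circ|+|g_2-A_2\theta^\circ-\mu|\le Cr.\tag{7}$$

Lemma 1 applies with $\Lambda=K^\alpha$. Since $n\asymp K^{2\alpha+2s+1/2}$,

$$\Lambda/n\asymp r^2K^{-1/2},\qquad K^2\Lambda^2/n\asymp K^{3/2-2s}\le K^{-1/2}.$$

By Markov's inequality, with probability at least $1-\gamma/2$ the first subsample satisfies

$$\|\hat A_1-A_1\|+\|\hat A_2-A_2\|\le CK^{-1/4},\qquad|\hat g_1-\hat A_1\theta^\circ|\le CK^{1/4}r.$$

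Condition on such a subsample. For large $n$,

$$\|\hat L\|\le C,\qquad\|A_2-\hat LA_1\|\le CK^{-1/4},\qquad|\hat\theta-\theta^\circ|\le CK^{1/4}r.$$

Since $K^{\alpha/2}|\hat\theta-\theta^\circ|\le CK^{1/4-s}$, the factor in parentheses in Lemma 1 is bounded at $\theta=\hat\theta$.

The vectors $\hat\mu'$ and $\hat\mu''$ are conditionally independent. They have dimension at most $2K$, and their covariance matrices have norm at most $Cr^2K^{-1/2}$. Their common mean is

$$\bar\mu=(g_2-A_2\theta^\circ)-\hat L(g_1-A_1\theta^\circ)-(A_2-\hat LA_1)(\hat\theta-\theta^\circ).$$

By (7), $|\bar\mu-\mu|\le Cr$. Thus $S_n$ has conditional mean $|\bar\mu|^2$ and conditional variance at most $C(r^2|\bar\mu|^2+r^4)$.

Under $H_0$ we have $\mu=0$, and Chebyshev's inequality gives the level for large $C_1$. By (6), taking $C_2$ large makes $|\bar\mu|/r$ as large as desired under either alternative. A second use of Chebyshev's inequality gives the power.

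*Step 3 (Least favorable laws).* The following lemma replaces a rapidly oscillating slope by an independent random coefficient.

**Lemma 4.** *Let $X(t)=Z+X'(t)$, and let $S$ be a bounded function of $X'$. Suppose $Z$ and $\zeta$ are standard normal, $\Theta$ is uniform on $[0,2\pi]$, and $Z,\zeta,\Theta,X'$ are independent. Let the errors be $N(0,\sigma^2)$, and put $\omega^2=4(2+m/\sigma^2)\log n$, with $n\ge2$. Then the responses*
$$Z+\zeta+S\sin(\omega\zeta)\quad\text{and}\quad Z+\zeta+S\sin\Theta$$
*give samples of size $n$ within total variation distance $2/n$.*

Now let $J\asymp n^{1/(4\alpha+4s+1)}$ be a power of two. Choose a set $I\subset\{J+1,\dots,2J\}$ of $2p\asymp J$ indices whose wavelets have disjoint supports, and group them into $p$ pairs. These wavelets are translates of one another and are bounded by $C\sqrt J$.

Define the wavelet coefficients of $X$ from independent variables as follows.

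- The coefficient of $\phi_1$ is a standard normal $Z$.
- A pair $(k,l)$ has coefficients $J^{-\alpha/2}(\eta_k+U_{kl})$ and $J^{-\alpha/2}(\eta_l-U_{kl})$. The $\eta$'s are symmetric signs and $U_{kl}$ is uniform on $[-1,1]$.
- Any other index $k$ has coefficient $k^{-\alpha/2}$ times a uniform variable on $[-1,1]$.

Since $\alpha>1$, $X-Z$ is bounded uniformly in $J$.

To check B2, note that $(\eta_k+U_{kl},\eta_l-U_{kl})$ fills segments of three distinct lines. No nonzero polynomial of degree at most two vanishes on these segments. The same is true of the supports of the scalar blocks. The polynomial in B2 splits into within-block terms and bilinear terms joining two blocks. These terms are mutually uncorrelated, because the blocks are independent and centered. Each has variance comparable to its squared coefficient norm, and the factors $(k/J)^{\alpha/2}$, $k\in I$, lie in $[1,2^{\alpha/2}]$. So B2 holds uniformly in $J$.

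For $\kappa\in\{-1,1\}^I$ that is constant on each pair, put

$$S_\kappa=(2p)^{-1/2}\sum_{k\in I}\kappa_k\eta_k=\langle h_\kappa,X\rangle,\qquad h_\kappa=J^{\alpha/2}(2p)^{-1/2}\sum_{k\in I}\kappa_k\phi_k.$$

Let $\delta^2=c_0J^{-\alpha-2s}$ with $c_0\le1$, and define $P_\kappa$ by

$$Y=Z+\zeta+\delta S_\kappa\sin(\omega\zeta).$$

Since $\delta\omega\sqrt{2p}\to0$, the right side increases in $\zeta$ for large $n$. Thus (1) holds with slope $\phi_1+\delta\sin\{\omega\Phi^{-1}(\tau)\}h_\kappa$. The sum in B1 is at most $1+4^s$, and $\rho^2=\delta^2\operatorname{Var}\{\sin(\omega\zeta)\}\ge\delta^2/4$.

Define the null law $P_0$ by $Y=Z+\zeta+\delta S'\sin\Theta$, where $S'$ is an independent copy of $S_\kappa$. This law does not depend on $\kappa$. All these laws belong to $\mathcal P(\alpha,s,R)$ when $R$ is large.

*Step 4 (Likelihood ratios).* We use the second moment method for mixtures [7]. By Lemma 4, we may replace $\sin(\omega\zeta)$ by $\sin\Theta$ in each $P_\kappa$. We then reveal all the variables defining $X$ except the signs $\eta_k$; this can only make testing easier. What remains informative is $Y'=Y-Z$ and

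$$\mathcal D=(t_j,W_j')_{j\le m},\qquad W_j'=J^{-\alpha/2}\sum_{k\in I}\eta_k\phi_k(t_j)+e_j.$$

Let $\varphi$ be the standard normal density, and put $f(y|x)=E\varphi(y-x\sin\Theta)$. For $|x|\le1$, symmetry and Taylor's theorem give

$$f(y|x)\ge e^{-1/2}\varphi(y),\qquad|f(y|x)-\varphi(y)-x^2\varphi''(y)/4|\le x^4\bar\varphi(y).\tag{8}$$

Here $\bar\varphi(y)=\sup_{|u|\le1}|\varphi^{(4)}(y-u)|$, and $\int\bar\varphi^2/\varphi<\infty$.

Under $P_0$, $Y'$ is independent of $\mathcal D$ and has density $\bar f=Ef(\cdot|\delta S')$. The likelihood ratio for one subject is $L_\kappa=E\{f(y|\delta S_\kappa)\mid\mathcal D\}/\bar f(y)$, evaluated at $y=Y'$. Since $ES_\kappa^2=1$ and $ES_\kappa^8\le C$, (8) gives

$$L_\kappa-1=\delta^2H_\kappa\frac{\varphi''(Y')}{4\bar f(Y')}+O(\delta^4)\ \text{ in }L^2(P_0),\qquad H_\kappa=E(S_\kappa^2-1\mid\mathcal D).\tag{9}$$

Because the supports are disjoint, the signs are independent given $\mathcal D$, with means

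$$\pi_k=\tanh\Big\{\sigma^{-2}J^{-\alpha/2}\sum_j\phi_k(t_j)W_j'\Big\}.$$

Hence $H_\kappa=(2p)^{-1}\sum_{k\ne l}\kappa_k\kappa_l\pi_k\pi_l$.

Given the times, the $\pi_k$ are independent and symmetric. Put $V_k=J^{-\alpha}\sum_j\phi_k(t_j)^2$, which is bounded. Since $|\tanh x|\le|x|$, the conditional second moment of $\pi_k$ is at most $V_k/\sigma^2+V_k^2/\sigma^4\le CV_k$. So for $k\ne l$,

$$w:=E\pi_k^2\pi_l^2\le C\,EV_kV_l=Cm(m-1)J^{-2\alpha}.$$

By translation, $w$ is the same for all such $k,l$. Therefore

$$EH_\kappa H_{\kappa'}=2w(2p)^{-2}\{(\kappa^T\kappa')^2-2p\},\qquad EH_\kappa^2\le2w.$$

Draw $\kappa$ and $\kappa'$ independently and uniformly. Then $M=\kappa^T\kappa'/2$ is a sum of $p$ independent signs. By (9),

$$E_0L_\kappa L_{\kappa'}\le1+C\delta^4J^{-2\alpha}M^2/p^2+C(\delta^6J^{-\alpha}+\delta^8).$$

We have $n\delta^4J^{-2\alpha}/p\le Cc_0^2$ and $n(\delta^6J^{-\alpha}+\delta^8)=O(J^{1-2s})\to0$. Thus the likelihood ratio of the mixture, for $n$ subjects, has second moment

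$$E(E_0L_\kappa L_{\kappa'})^n\le e^{o(1)}Ee^{Cc_0^2M^2/p}\le e^{o(1)}(1-2Cc_0^2)^{-1/2}.$$

For small $c_0$ and large $n$, the mixture of the original alternatives is therefore within total variation distance $\gamma$ of the null. Since $\delta\asymp\rho_n$, this proves (ii). ∎

**Proof of Theorem 3.** Since $A_1$ is nonsingular, $X$ is a linear function of $\xi$. So $\Delta_\theta=0$ at $\theta=A_1^{-1}g_1$, and (3) gives $\mu=g_2-A_2A_1^{-1}g_1$. Up to the factor $n/(n-1)$, $\hat\mu$ is a smooth function of means of square integrable variables. The delta method gives $\sqrt n(\hat\mu-\mu)\to N(0,\Omega)$, where $\Omega=\operatorname{Cov}(\psi)$ with $\psi$ as in (4). The law of large numbers gives $\hat\Omega\to\Omega$ in probability.

(i) Here $\mu=0$, and $q$ has dimension $p_0(p_0+3)/2$. It remains to show that $\Omega$ is nonsingular. Suppose $u^T\psi$ is constant for some $u\ne0$. Write

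$$u^T\tilde q=W_2f(t_2)+W_2W_3\tilde f(t_2,t_3).$$

The $h_k$ are linearly independent, so $f$ and $\tilde f$ are not both zero. Given all other variables, $u^T\psi$ is affine in each of the independent nondegenerate errors $e_2,e_3$. Its nonconstant coefficients must therefore vanish.

Put $d=EY\tilde\varepsilon$. The coefficient of $e_2e_3$ is $\tilde f(t_2,t_3)(Y\tilde\varepsilon-d)$. If $\tilde f=0$, the coefficient of $e_2$ is $f(t_2)(Y\tilde\varepsilon-d)-f^*(t_2)\tilde\varepsilon$ for some function $f^*$. Since $(t_2,t_3)$ is independent of $(Y,\tilde\varepsilon)$, either case gives $(Y-c)\tilde\varepsilon=d$ a.s. for some constant $c$. Conditioning on $(X,Y)$ gives $(Y-c)\{Y-E(Y|X)\}=d$. Then $Y$ takes at most two values given $X$, a contradiction.

(ii) Write $D(X)=\text{constant}+w^Tq$, so that $\mu=\operatorname{Cov}(q)w$. Then $|\mu|^2\ge c\operatorname{Var}\{D(X)\}$, where $c$ is the least positive eigenvalue of $\operatorname{Cov}(q)$.

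By A3, $\operatorname{Var}(\sum u_k\xi_k+\sum B_{kl}\xi_k\xi_l)$ is positive on the compact set where $B$ is nonnegative definite and $|u|^2+\|B\|_F^2=1$. Hence $\operatorname{Var}\{D(X)\}\ge c'\rho^4$. The moment bounds give $\hat\mu-\mu=O_p(n^{-1/2})$ and $\|\hat\Omega\|=O_p(1)$ along the sequence of alternatives. Thus $T_n\ge n|\hat\mu|^2/\|\hat\Omega\|\to\infty$.

(iii) Let $X=Z\phi_1+S\phi_2$, where $Z$ is standard normal and $S$ is independent and uniform on $[-1,1]$. With $\omega$ as in Lemma 4, compare

$$Y=Z+\zeta\qquad\text{and}\qquad Y=Z+\zeta+\delta S\sin(\omega\zeta),\quad\delta=c_0n^{-1/4}.$$

Since $m\le\sqrt n/\log n$, we have $\delta\omega\le1/2$ for small $c_0$. So the second law satisfies (1), with $\rho^2\ge\delta^2/12$.

Apply Lemma 4, and then reveal $Z$ and $S$. By (8), the chi-square divergence for one subject is at most $C\delta^4$. The total variation distance between the samples is thus at most $(e^{Cc_0^4}-1)^{1/2}+2/n$, which proves (iii). The rate $n^{-1/4}$ arises because the first order term is absent, as in models with singular information [14]. ∎

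### 4.2. Proofs of lemmas

**Proof of Lemma 1.** By orthogonality, $U=u^T\tilde q$ has the form $W_2f(t_2)+W_2W_3\tilde f(t_2,t_3)$, with $\int f^2+\iint\tilde f^2\le\Lambda$. Put

$$V=Y^2-\theta_0Y-YW_1f_\theta(t_1),\qquad f_\theta=\sum_{k=1}^K\theta_kh_k.$$

Given the times, any product of at most eight factors from $Y,W_1,W_2,W_3$ has bounded absolute mean, by A1 and Hölder's inequality. Integrating over the independent times gives

$$EU^2V^2+EU^2EV^2\le C\Lambda(1+\theta_0^2+\|f_\theta\|^2).$$

Now $u^T(\hat g_2-\hat A_2\theta)$ is the U-statistic with kernel $(U_1-U_2)(V_1-V_2)/2$. Its variance is at most $2/N$ times the second moment of the kernel, which gives the bound for $j=2$.

For $j=1$, the same conditioning bounds the second moment of $u^T\xi^{(2)}\{Y-\theta_0-W_1f_\theta(t_1)\}$. The bounds for single entries follow by taking $u$ to be a coordinate vector and treating each term of $V$, or of the expression in braces, separately with $\theta_0=1$ and $f_\theta=h_k$. ∎

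**Proof of Lemma 2.** Let $u_1,\dots,u_m$ be independent and uniform on $[0,1)$. Let $u_{m+1}$ be the fractional part of $y-u_1-\dots-u_m$. For every $y$, any $m$ of these $m+1$ variables are independent and uniform.

The number $N=y-\sum_{j\le m+1}u_j$ is an integer. Fix an integer $L\ge B+m+1$, so that $|N|\le L$. Draw $w$ uniformly from the vectors in $\{-1/2,1/2\}^{2L}$ with sum $N$. The coordinates of $(u,w)$ then sum to $y$.

Given $u$, the probability that $k_2$ specified coordinates of $w$ show a specified pattern with $j$ positive entries is

$$\frac{(L+N)_j\,(L-N)_{k_2-j}}{(2L)_{k_2}},$$

in falling factorial notation. This is a polynomial of degree $k_2$ in $N$.

Consider a bounded function of $k_1$ coordinates of $u$ and $k_2$ coordinates of $w$, where $k_1+k_2\le m$. Substitute $N=y-\sum u_j$ and expand. Its expectation becomes a sum of powers of $y$, of degree at most $k_2$, each multiplied by the expectation of a function of at most $k_1+k_2$ of the $u_j$. These last expectations do not depend on $y$.

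Finally, add an independent vector that is uniform on the unit ball of the hyperplane of zero sum. This provides the density and preserves the other properties. ∎

**Proof of Lemma 3.** We first build signed laws and then make them positive. Let $\nu_{i,v}$ represent $G$. Each has mass one and is supported in a common interval $[-B,B]$ with $B\ge1$.

For each $i$, let $V$ be uniform on $[-1,1]$, and give $Z$ the conditional signed law $\nu_{i,V}$. Given $(Z,V)$, draw $\mathbf x\sim\mathcal K(Z,\cdot)$ and $\mathbf x'\sim\mathcal K(V,\cdot)$ independently. With $\zeta_i$ independent of all these, put $U=\zeta_i+c_i(\zeta_i)V$ and $Y=Z+U$. Write $\bar E_i$ for integration under this signed law. Then

$$\bar E_i(e^{zY}U^jV^l)=\frac12\int_{-1}^1v^lG(z,i,v)\,\partial_z^jM_i(z,v)\,dv.$$

By hypothesis, this does not depend on $i$ when $j+l\le m$. Differentiating in $z$ inserts arbitrary powers of $Y$. Expanding $Z^j=(Y-U)^j$ therefore shows that $\bar E_i(e^{zY}Z^jV^l)$ does not depend on $i$ either.

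By uniqueness of Laplace transforms, the same holds with any bounded measurable function of $Y$ in place of $e^{zY}$. Lemma 2, applied to product functions, now shows that $Y$ and any $m$ coordinates of $(\mathbf x,\mathbf x')$ have the same joint signed law for $i=0,1$.

Next add to $\mathbf x$ an independent vector with density $p_\lambda(x)\propto\exp(-\sum_k|x_k|/\lambda)$, and add the sum of its coordinates to $Y$. This preserves the equality of the signed laws just established.

Given $V=v$, the signed law of the original $\mathbf x$ has mass one. Its total variation and the $\ell^1$ radius of its support are at most some $C$, uniformly in $(i,v)$. The density of the new $\mathbf x$ therefore differs from $p_\lambda$ by at most $C(e^{C/\lambda}-1)p_\lambda$. For large $\lambda$ it lies between $p_\lambda/2$ and $2p_\lambda$.

Given $V$, the variables $\mathbf x'$ and $\zeta_i$ have proper laws and are independent of $\mathbf x$ and of each other. So $(\mathbf x,\mathbf x',\zeta_i)$ now has a probability law. Under it, $\zeta_i$ is independent of $(\mathbf x,\mathbf x')$, the latter vector has a density and an exponential moment, and

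$$Y=\sum_kx_k+\zeta_i+c_i(\zeta_i)\sum_kx_k'.$$

The derivative of the right side in $\zeta_i$ lies in $[1/2,3/2]$. So the conditional quantiles are obtained by substituting $Q_i(\tau)$ for $\zeta_i$, and the conditional density has the stated regularity.

Take orthonormal $C^\infty$ functions $\chi_1,\dots,\chi_{2d}$ with disjoint supports in $(0,1)$, and set

$$X=\sum_{k\le d}(x_k-Ex_k)\chi_k+\sum_{k\le d}(x_k'-Ex_k')\chi_{d+k}.$$

The centering constants are the same for $i=0,1$. Any $m$ values of $X$ involve at most $m$ coordinates, which gives the required equality of laws. Model (1) holds with $\chi=\sum_{k\le d}\chi_k$ and $\tilde\chi=\sum_{k\le d}\chi_{d+k}$, and $\langle\tilde\chi,X\rangle=V$. Assumption A1 follows from the exponential moment, A2 from the bounded smooth coefficients, and A3 from the joint density of the scores. ∎
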